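\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ps}{\smallbreak}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[A nonconvex Minty theorem]
{Characterization of the monotone operators obeying a nonconvex Minty theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a maximal monotone operator on a Hilbert space and let $\del_C$ be the Clarke
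subdifferential. We prove that $I+A+\del_C f$ has dense range for every Lipschitz function $f$
if and only if $A$ is cyclically monotone or has compact resolvent.
More generally, for a coercive maximal monotone operator $T$ with noncompact inverse on a
reflexive space, the supremum over $f$ of the distance from $0$ to the range of $T+\del_C f$
equals the defect of cyclic monotonicity of $T$.
If $T$ is everywhere defined, this formula holds in every infinite-dimensional Banach space
and for every subdifferential.
In high finite dimension, the defect separates the accuracies that can be reached in a bounded
number of steps from those that require exponentially many.
\end{abstract}


\maketitle

An operator $T\subset X\times X^*$ on a Banach space $X$ is \textit{monotone absorbing}
if it contains its monotone polar
$$
T^0:=\{(x,x^*):\la y^*-x^*,y-x\ra\ge 0 \mbox{ for all } (y,y^*)\in T\}.
$$
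Jules and Lassonde \cite{JL14} proved that the subdifferential $\del f$ of every lower
semicontinuous function is absorbing. Lassonde \cite{Las14} computed $(\del f)^0$ and found
that it does not depend on the subdifferential. Thus the maximality of $\del f$ does not
require the convexity of $f$.

The main use of maximality is to solve equations. By Minty's theorem \cite{Min62} and its
extensions, $T+\del f$ is onto whenever $X$ is reflexive, $T$ is maximal monotone and coercive,
and $f$ is convex and Lipschitz. The purpose of this paper is to find all the operators $T$
for which the range remains dense when $f$ is no longer convex.

Two sufficient conditions are known. If $T$ is itself the subdifferential of a convex function,
Ekeland's principle \cite{Eke74} gives approximate solutions. In this direction, Simons and Wang
\cite{SW14} proved a density theorem for nonconvex subdifferentials which, in Hilbert space,
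says that $I+\del f$ has dense range. If $T^{-1}$ is compact, a fixed point theorem gives exact
solutions; compactness assumptions of this kind are customary for hemivariational inequalities
\cite{NP95}. We show that \textit{there is no other case}. For instance, the density theorem
fails for smooth $f$ as soon as a skew operator of rank two is added to the identity of
$\ell_2$.

The failure can be measured exactly. Call \textit{defect of cyclic monotonicity} of $T$ the
least $\kappa=\kappa(T)\ge0$ such that
\begin{equation}\label{defect}
\sum_{i=1}^p\la x_i^*,x_{i+1}-x_i\ra\le\kappa\sum_{i=1}^p\|x_{i+1}-x_i\|
\end{equation}
for all $p$ and all $(x_i,x_i^*)\in T$, where $x_{p+1}=x_1$, and let $\kappa(T)=+\infty$ if
there is no such number. In the absence of compactness, we obtain
$$
\sup_{f\ \mathrm{Lipschitz}}\dist\big(0,\ran(T+\del f)\big)=\kappa(T).
$$

In Section \ref{upper}, we prove the inequality $\le$ and treat the compact case.
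In Section \ref{rays}, we construct a function on a noncompact convex set whose approximate
critical points lie near two infinite rays. The use of a ray goes back to Klee \cite{Kle55}
and to Lin and Sternfeld \cite{LS85}, who built Lipschitz maps without approximate fixed
points (see also \cite{BS83}); a similar tube with a return flow appears in \cite{HPV89}.
In those works the whole vector field may be chosen freely, whereas here $T$ is prescribed
and only a gradient may be added to it.
In Section \ref{range}, we wind the two rays rapidly, in opposite directions, around a cycle
that violates \eqref{defect}, in the manner of convex integration \cite{Gro86}. This gives
the main results. Finally, in Section \ref{queries}, we show that $\kappa(T)$ is also a sharp
threshold for computing approximate zeros in finite dimension.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of approximate zeros}\label{upper}

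Throughout, $X$ is a real Banach space and $B_X$ is its closed unit ball.
An operator $T:X\rightrightarrows X^*$ is \textit{coercive} if, for some $a\in X$,
$$
\inf\la T(x),x-a\ra/\|x-a\|\to+\infty\quad\mbox{as }\|x\|\to\infty,
$$
with $\inf\emptyset=+\infty$. Then $T^{-1}$ maps bounded sets to bounded sets. We call
$T^{-1}$ \textit{compact} if it maps bounded sets to relatively compact sets.
The operator $T$ is \textit{cyclically monotone} if $\kappa(T)=0$. A maximal monotone operator
has this property if and only if it is the subdifferential of a proper lower semicontinuous
convex function \cite{Roc70a}.

For a locally Lipschitz function $f$, we denote by $\del_Cf$ its Clarke subdifferential and by
$f\up(x;d)=\max\la\del_Cf(x),d\ra$ its Clarke directional derivative; their calculus is in
\cite{Cla90}. The word \textit{subdifferential} has the same meaning as in \cite{Las14}.
We only use two of its features: $\del f$ is contained in $\del_Cf$ and contains the
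subdifferential of convex analysis, and the following rule holds.

\medbreak\noindent
{\bf Separation Principle}.
{\it If $f$ is Lipschitz, $\varphi$ is convex and Lipschitz, and $\xb$ is a local minimizer
of $f+\varphi$, then $0\in\del f(\xb)+\del\varphi(\xb)$.}
\medbreak

We also need the convex case of our problem.

\medbreak\noindent
{\bf Minty--Browder--Rockafellar Theorem \cite{Min62,Bro68,Roc70b}}.
{\it Let $X$ be reflexive, $T$ be maximal monotone and $\varphi$ be convex and Lipschitz.
Then $T+\del\varphi$ is maximal monotone, and it is onto if $T$ is coercive.}
\medbreak

The following lemma replaces a set-valued mapping by a convex function near a given point.

\begin{lemma}\label{majorant}
Let $V$ be a convex neighborhood of $\xb$, and let $S:V\rightrightarrows X^*$ be bounded and
norm-to-weak$^*$ upper semicontinuous, with nonempty convex weak$^*$ compact values.
Then, for every $\eps>0$, there is a convex Lipschitz function $\varphi$ on $X$ such that
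$\varphi(\xb)=0$, $\del\varphi(\xb)=S(\xb)+\eps B_{X^*}$ and
$$
\sup\la S(z),y-\xb\ra\le\varphi(y)\quad\mbox{for all } y\in V,\ z\in[\xb,y].
$$
\end{lemma}
\begin{proof}
Put
$$
\varphi(y):=\eps\|y-\xb\|+\sup_{z\in V}\big(\sup\la S(z),y-\xb\ra-\eps\|z-\xb\|\big).
$$
Since $S$ is bounded and upper semicontinuous, $\varphi(\xb+td)/t$ tends to
$\eps\|d\|+\sup\la S(\xb),d\ra$ as $t\searrow0$. This gives $\del\varphi(\xb)$.
The other properties are immediate.
\end{proof}

\begin{proposition}\label{ekeland}
Let $T$ be maximal monotone and coercive, and let $f$ be Lipschitz. Assume either that
$\dom T=X$ and $\del$ is any subdifferential, or that $X$ is reflexive and $\del=\del_C$. Then
$\dist(0,\ran(T+\del f))\le\kappa(T)$.
\end{proposition}
\begin{proof}
We may assume $\kappa:=\kappa(T)<\infty$. Fix $(x_0,x_0^*)\in T$ and add a length term to
Rockafellar's antiderivative \cite{Roc70a}:
$$
\Psi(x):=\sup\sum_{i=0}^{p}\big(\la x_i^*,x_{i+1}-x_i\ra-\kappa\|x_{i+1}-x_i\|\big),
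$$
where $p\ge0$, $(x_i,x_i^*)\in T$ and $x_{p+1}=x$. Then $\Psi$ is lower semicontinuous,
$\Psi(x_0)=0$ by \eqref{defect}, and
\begin{equation}\label{potential}
\Psi(x)\ge\Psi(y)+\la y^*,x-y\ra-\kappa\|x-y\|\quad\mbox{for all }x\in X,\ (y,y^*)\in T.
\end{equation}
Let $L$ be the Lipschitz constant of $f$. Choose $R>0$ such that
$\la x^*,x-a\ra>(L+\kappa+2)\|x-a\|$ whenever $(x,x^*)\in T$ and $\|x-a\|\ge R$.
Put $q_0(x):=M\max(\|x-a\|-R,0)$, with $M$ so large that $\Psi+f+q_0$ is bounded below.

Let $\eps\in{]0,1]}$. Ekeland's principle gives $\xb\in\dom\Psi$ that minimizes
$\Psi+f+q_0+\eps\|\cdot-\xb\|$. By \eqref{potential}, $\xb$ solves the Minty-type inequality
\begin{equation}\label{minty}
\la y^*,y-\xb\ra+f(y)-f(\xb)+q(y)\ge0\quad\mbox{for all }(y,y^*)\in T,
\end{equation}
where $q:=q_0-q_0(\xb)+(\kappa+\eps)\|\cdot-\xb\|$.

If $\dom T=X$, then $T$ is locally bounded and norm-to-weak$^*$ upper semicontinuous
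\cite{Phe93}, so Lemma \ref{majorant} applies to $S=T$ near $\xb$. By \eqref{minty}, $\xb$ is a
local minimizer of $f+\varphi+q$, and we apply the Separation Principle.

If $X$ is reflexive, we apply Lemma \ref{majorant} to $S=\del_Cf$ on $V=X$. Lebourg's mean
value theorem gives $f-f(\xb)\le\varphi$. Since $(\varphi+q)(y)\le\la z^*,y-\xb\ra$ for
$z^*\in\del(\varphi+q)(y)$, inequality \eqref{minty} shows that $(\xb,0)$ belongs to the
monotone polar of $T+\del(\varphi+q)$, hence to this maximal monotone operator.

In both cases,
$$
0\in T(\xb)+\del f(\xb)+\del q_0(\xb)+(\kappa+2\eps)B_{X^*}.
$$
The elements of $\del q_0(\xb)$ are nonnegative at $\xb-a$, so the choice of $R$ forces
$\|\xb-a\|<R$. Thus $\del q_0(\xb)=\{0\}$, and the result follows.
\end{proof}

The next statement is standard; we include its short proof.

\begin{proposition}\label{compact}
Let $X$ be reflexive, $T$ be maximal monotone and coercive with $T^{-1}$ compact, and $f$ be
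Lipschitz. Then $0\in\ran(T+\del_Cf)$.
\end{proposition}
\begin{proof}
Let $B$ be a closed ball of $X^*$, centered at $0$ and containing $\ran\del_Cf$, with its weak
topology. Let $K$ be the closed convex hull of $T^{-1}(B)$, with its norm topology. The mapping
$(x,x^*)\mapsto T^{-1}(-x^*)\times\del_Cf(x)$ of the compact convex set $K\times B$ into itself
has nonempty convex values and closed graph. By the Kakutani--Fan--Glicksberg theorem it has a
fixed point $(x,x^*)$, and then $0\in T(x)+\del_Cf(x)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A function with two critical rays}\label{rays}

In this section, $Y$ is a Banach space, $Q\subset B_Y$ is convex, and $y_0=0,y_1,y_2,\dots$ are
points of $Q$ such that, for some $\sigma\in{]0,1]}$,
\begin{equation}\label{separated}
\dist\big(y_k,\operatorname{span}\{y_i,y_j,y_l\}\big)\ge\sigma\quad\mbox{whenever } i,j,l<k.
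\end{equation}
In $Z:=\R\times\C\times Y$ we consider the convex sets
$$
D_\zeta:=[-\zeta,4+\zeta]\times\{|\xi|\le2+\zeta\}\times(Q+\zeta B_Y),\qquad\zeta\ge0.
$$

We shall use a ray in $\C\times Y$ that turns around the unit circle and passes from $y_k$ to
$y_{k+1}$ during its $k$-th turn. The function $g$ below has a valley along a copy of this ray
at height $h=4$ and a ridge along a copy at height $h=2$. It decreases at a uniform rate
everywhere else. Moreover, one can move forward along the valley, and backward along the ridge,
almost without increasing $g$.

\begin{proposition}\label{model}
There exist a function $g:Z\to\R$, Lipschitz on bounded sets, and constants
$\mu,\Gamma,\zeta_0>0$ such that, for every $\zeta\in[0,\zeta_0]$ and
$z=(h,\xi,y)\in D_\zeta$, one of the following holds:\ps
{\rm(a)} $g\up(z;z'-z)\le-\mu$ for some $z'\in D_\zeta$;\ps
{\rm(b)} for one choice of the sign, $|h-(3\pm1)|<1/2$ and $\big||\xi|-1\big|<1/2$, and for
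every $t\in{]0,1]}$ there is $z'=(h,\xi\pm it\xi,y')\in D_\zeta$ with
$g\up(z;z'-z)\le\Gamma t^4$.\ps\noindent
If $Y$ is a Hilbert space, $g$ has a gradient which is Lipschitz on bounded sets.
The constants and the bounds on $g$ and its gradient depend only on $\sigma$.
\end{proposition}
\begin{proof}
\textit{Step 1: the tube.}
Fix a smooth $\lambda:\R\to[0,1]$ with $\lambda(t)=0$ for $t\le1$ and $\lambda(t)=1$ for
$t\ge2$. For integers $k\ge0$ and $t\in[-\pi,\pi[$, put
$$
\gamma(2\pi k+t):=(1-\lambda(t))\,y_k+\lambda(t)\,y_{k+1}.
$$
The curve $\gamma:[-\pi,\infty[\to Q$ is smooth, has bounded derivatives, and vanishes on
$[-\pi,1]$. Let $\delta:=\sigma^2/24$. For $j<k$ and $\lambda=\lambda(t)$, \eqref{separated}
gives
$$
\|\gamma(2\pi k+t)-\gamma(2\pi j+t)\|\ge\max\{\lambda\sigma,\ (1-\lambda)\sigma-2\lambda\}
\ge4\delta,
$$
as one sees by comparing $\lambda$ with $\sigma/6$. Hence
$(r,\tau,w)\mapsto(re^{i\tau},\gamma(\tau)+w)$ is injective on the set where
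$$
s_1:=(r-1)^2+\min(\tau,0)^2+\|w\|^2<4\delta^2.
$$
It defines coordinates on an open set $U\subset\C\times Y$, and the change of coordinates has
bounded first and second derivatives in both directions. The set $\{s_1\le\delta^2\}$ is closed
in $\C\times Y$, since $U$ contains a uniform neighborhood of it. Outside this set we redefine
$s_1:=\delta^2$.

Put also $s_0:=|\xi-1|^2+\|y\|^2$. At the points of $U$ with $\tau<1$ we have $w=y$ and
\begin{equation}\label{s0}
s_0=(r-1)^2+2r(1-\cos\tau)+\|w\|^2.
\end{equation}
Every point with $s_0\le\delta^2$ lies in $U$ and has $|\tau|\le2\delta$. It follows that
\begin{equation}\label{compare}
s_1\le2s_0\ \mbox{ everywhere},\qquad s_0\le2s_1\ \mbox{ if }s_1<\delta^2\mbox{ and }\tau\le0.
\end{equation}

\textit{Step 2: the function.}
Choose a smooth $\phi$ with $\phi(0)=0$, $\phi'>0$ on $[0,\delta^2[$ and $\phi=1$ on
$[\delta^2,\infty[$. Choose $C^2$ functions $\alpha,\beta,\omega:\R\to[0,\infty[$ such that:
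\begin{itemize}
\item $\alpha(0)>0$, $\alpha=0$ on $[1,\infty[$, and $|\alpha'|\le1/20$;
\item $\beta>0$ on $[0,3[$, $\beta=0$ on $[3,\infty[$, $\beta'\ge2$ on $[0,1]$, and $h=2$ is
the only solution of $\beta'(h)=1$ in $[0,4]$;
\item $\omega(h)$ is a positive multiple of $\max(h-1,0)^3$, so large that $\beta'+\omega'>1$
on $[1,4]$.
\end{itemize}
Define
$$
g:=-h+\alpha(h)\,s_0+\beta(h)\,\phi(s_0)+\omega(h)\,\phi(s_1).
$$
This function has the stated regularity. Its derivative in $h$ is
$g_h=-1+\alpha's_0+\beta'\phi(s_0)+\omega'\phi(s_1)$. The function $s_0$ is convex, and $s_1$
is convex in the coordinates $(r,\tau,w)$ where $s_1<\delta^2$. So the chain rule gives
$$
g\up(z;d)\le g_h\,\dot h+\big(\alpha+\beta\phi'(s_0)\big)\dot s_0+\omega\phi'(s_1)\,\dot s_1,
$$
where dots denote one-sided derivatives in the direction $d$.

\textit{Step 3: descent directions.}
Let $\zeta\le1/10$ and $z\in D_\zeta$, so that $s_0\le11$. Put
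$$
\mu_1:=\max\{hg_h,(h-4)g_h\},\qquad \mu_2:=\alpha s_0,\qquad
\mu_3:=\beta\phi'(s_0)s_0+\omega\phi'(s_1)s_1 .
$$
We claim that if $\mu_j>0$, then $g\up(z;z'-z)\le-\mu_j$ for some $z'\in D_\zeta$.

For $j=1$, take $z'=(0,\xi,y)$ or $z'=(4,\xi,y)$. For $j=2$ we have $\omega(h)=0$, and
$z'=(h,1,0)$ gives $\dot s_0=-2s_0$. For $j=3$ we keep $h$ fixed and distinguish two cases.
If $s_0<\delta^2$, take the direction $d$ with $(\dot r,\dot\tau,\dot w)=-(r-1,\tau,w)$. Then
$\phi'(s_1)\dot s_1=-2\phi'(s_1)s_1$, and $\dot s_0\le-s_0$ by \eqref{s0}, because
$r\tau\sin\tau\ge1-\cos\tau$. If $s_0\ge\delta^2$, then $\phi'(s_0)=0$, $s_1<\delta^2$ and
$h>1$, so $\alpha(h)=0$. Take the direction $d$ with
$(\dot r,\dot\tau,\dot w)=-(r-1,\min(\tau,0),w)$, which gives $\dot s_1=-2s_1$.
In both cases $z':=z+d$ has last component $\gamma(\tau)\in Q$ and second component of modulus
$|1+ir\dot\tau|\le2$. This proves the claim.

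\textit{Step 4: the critical set.}
The $\mu_j$ are continuous functions of $(h,s_0,s_1)$, and they are nonnegative on the compact
set
$$
0\le h\le4,\qquad 0\le s_0\le11,\qquad 0\le s_1\le\min(\delta^2,2s_0).
$$
Suppose that all three vanish at a point of this set. If $s_0=0$, then $s_1=0$ and $g_h=-1$,
so $h=4$. Now let $s_0>0$. Since $\mu_3=0$, we have $s_0\ge\delta^2$ or $h\ge3$, hence
$\beta'\phi(s_0)=\beta'$. If $h\le1$, then $g_h\ge1-11/20>0$, so $\mu_1=0$ forces $h=0$, and
then $\mu_2>0$. Thus $h>1$, and $\mu_3=0$ gives $s_1\in\{0,\delta^2\}$. If $s_1=\delta^2$, then
$g_h=-1+\beta'+\omega'>0$ and $\mu_1>0$. So $s_1=0$ and $g_h=\beta'-1$, whence $h=4$ or $h=2$.

All common zeros therefore lie in the union of the open sets
\begin{align*}
O_+&:=\{|h-4|<1/2,\ s_1<\delta^2/4\},\\
O_-&:=\{|h-2|<1/2,\ s_1<\delta^2/4,\ s_0>\delta^2/2\}.
\end{align*}
By compactness, there are $\mu>0$ and $\zeta_0\in{]0,1/10]}$ such that $\max_j\mu_j\ge\mu$
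outside $O_+\cup O_-$, even when $h$ ranges over $[-\zeta_0,4+\zeta_0]$. By \eqref{compare}
and Step 3, (a) holds unless $(h,s_0,s_1)\in O_+\cup O_-$.

\textit{Step 5: motion along the rays.}
Let $(h,s_0,s_1)\in O_\pm$ and $t\in{]0,1]}$. Put
$z':=(h,\xi\pm it\xi,\gamma(\tau\pm t))\in D_\zeta$. In the direction $z'-z$ we have
$\dot h=\dot r=0$, $\dot\tau=\pm t$ and $\|\dot w+w\|\le Gt^2$, where $G:=\sup\|\gamma''\|$.
So the derivative of $\|w\|^2$ is at most $2\|w\|(Gt^2-\|w\|)\le G^2t^4$.

On $O_+$ we have $\alpha=\beta=0$, and $\dot s_1\le G^2t^4$ because $\dot\tau>0$.
On $O_-$ we have $\alpha=0$, and $\tau>0$ by \eqref{compare}, so again $\dot s_1\le G^2t^4$.
If moreover $\phi'(s_0)\ne0$, then $0<\tau<1$ and $\dot\tau<0$, so \eqref{s0} gives
$\dot s_0\le G^2t^4$. Thus (b) holds for a suitable $\Gamma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Range of a monotone operator plus a subdifferential}\label{range}

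The next theorem is the converse of Propositions \ref{ekeland} and \ref{compact}. It requires
neither reflexivity nor maximality, and the domain of $T$ may have empty interior.

\begin{theorem}\label{hole}
Let $X$ be a Banach space, $T$ be monotone and coercive with $T^{-1}$ not compact, and
$0<\rho<\kappa(T)$. Then there is a Lipschitz function $f$ with bounded support such that
$$
\|x^*\|>\rho\quad\mbox{for every }x^*\in\ran(T+\del_Cf).
$$
If $X$ is a Hilbert space, $f$ can be chosen with a Lipschitz gradient.
\end{theorem}
\begin{proof}
For $(x,x^*)\in T$, consider the convex function
$\Phi(u):=\la x^*,u-x\ra+\rho\|u-x\|$. It is enough to construct $f$ so that, for every
$(x,x^*)\in T$, there is $u\in X$ with
\begin{equation}\label{goal}
\Phi(u)+f\up(x;u-x)<0 .
\end{equation}
Since $\rho<\kappa(T)$, there are pairs $(x_i,x_i^*)\in T$, $1\le i\le p$, such that, with
$x_0=x_p$,
\begin{equation}\label{cycle}
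\sum_{i=1}^p\big(\la x_i^*,x_i-x_{i-1}\ra+\rho\|x_i-x_{i-1}\|\big)<0 .
\end{equation}
Let $P_0:=\conv\{x_i\}$ and let $E$ be the span of the vectors $x_i-x_j$.

\ps\textit{Step 1: a product set in the convex hull of the domain.}
Choose $\Lambda_0$ so large that the bounded set $K:=\conv T^{-1}(\Lambda_0B_{X^*})$ contains
$P_0$ and is not relatively compact. There is a polytope $P$ of dimension $\dim E+3$ with
$P_0\subset P\subset K$. After a translation, $0$ lies in the relative interior of $P$.
Write $\operatorname{span}P=E\oplus F$, let $\Pi$ be a continuous projection onto this space,
and let $Y:=\ker\Pi$.

Choose a Euclidean norm $|\cdot|$ on $E$, with unit ball $B_E$, and a linear identification
$F=\R\times\C$, such that $B_E+([0,4]\times\{|\xi|\le2\})\subset\frac13P$. Choose
$\lambda_0\in{]0,\frac13]}$ such that $-\lambda_0\Pi K\subset\frac13P$ and
$Q:=\lambda_0(I-\Pi)K\subset B_Y$. With the notation of Section \ref{rays}, we have
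$X=E\oplus Z$ and
\begin{equation}\label{product}
B_E+D_0\subset\tfrac13P+\tfrac13P+\lambda_0K\subset K.
\end{equation}
The convex set $Q$ contains $0$, is bounded and is not relatively compact. Hence, for some
$\sigma\in{]0,1]}$, it is not within distance $\sigma$ of any finite-dimensional subspace, and
it contains a sequence satisfying \eqref{separated}. Let $g,\mu,\Gamma,\zeta_0$ be given by
Proposition \ref{model}.

Choose $R$ such that $K\cup\{a\}\subset\frac R3B_X$ and, by coercivity, $\Phi(a)<0$ whenever
$\|x\|>R$. Put $\Lambda:=2R(\Lambda_0+\rho)$. By monotonicity of $T$ and convexity of $\Phi$,
\begin{equation}\label{Lambda}
\Phi(u)\le\Lambda\quad\mbox{whenever }u\in K\mbox{ and }\|x\|\le R.
\end{equation}

\ps\textit{Step 2: a loop of negative cost.}
Given $\theta>0$ and $2\pi$-periodic functions $\lambda_1,\dots,\lambda_p\ge0$ with sum $1$,
put
$$
q(s):=\sum_i\lambda_i(s)x_i,\qquad c(s):=\int_0^\infty e^{-r}q(s-\theta r)\,dr,
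$$
$$
m(s,x):=\sum_i\lambda_i(s)\big(\la x_i^*,x_i-x\ra+\rho\|x_i-x\|\big).
$$
Then $c$ is a periodic curve in $P_0$ with $c+\theta c'=q$, and monotonicity gives
\begin{equation}\label{mono}
\Phi(q(s))\le m(s,x)\quad\mbox{for all }(x,x^*)\in T.
\end{equation}
First let the $\lambda_i$ be the indicator functions of $p$ consecutive arcs of equal length.
On the $i$-th arc, $c$ moves along a straight line toward $x_i$. If $c_i$ is its position at the
end of that arc, and $c_0=c_p$, then
$$
\frac1\theta\int_0^{2\pi}m(s,c(s))\,ds
=\sum_i\big(\la x_i^*,c_i-c_{i-1}\ra+\rho\|c_i-c_{i-1}\|\big).
$$
Since $c_i\to x_i$ as $\theta\to0$, by \eqref{cycle} we can fix $\theta$ for which the integral
is negative. It remains negative after a slight mollification of the $\lambda_i$, so we may
assume that $c$ and $q$ are smooth. Approximating the continuous function $m(s,c(s))$ from
above by a smooth function with negative mean, we find $\eta\in{]0,1]}$ and a smooth
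$2\pi$-periodic function $\ell$ such that
$$
m(s,c(s))+\theta\ell'(s)\le-\eta\quad\mbox{for all }s.
$$
Now fix $\eps\in{]0,1[}$ so small that
\begin{equation}\label{loop}
(1-\eps)\,m(s,x)+\eps\Lambda+\theta\ell'(s)\le-\tfrac34\eta
\end{equation}
for all $s$ and all $x\in(1-\eps)c(s)+\eps(B_E+D_{\zeta_0})$. By \eqref{product}, the convex set
$$
K':=(1-\eps)P_0+\eps(B_E+D_0)
$$
is contained in $K$.

\ps\textit{Step 3: winding the rays around the loop.}
Let $\chi_\pm:\R\times\C\to[0,1]$ be smooth functions with disjoint compact supports that avoid
$\{\xi=0\}$, such that $\chi_\pm=1$ where $|h-(3\pm1)|\le\frac12$ and
$\big||\xi|-1\big|\le\frac12$. For an integer $N\ge1$, define smooth maps $\psi:Z\to P_0$ and
$k:Z\to\R$ by
$$
\psi:=x_1+\sum_\pm\chi_\pm\,\big(c(\pm N\arg\xi)-x_1\big),\qquad
k:=\sum_\pm\chi_\pm\,\ell(\pm N\arg\xi).
$$
There is $C\ge1$, independent of $N$, such that $|\psi'(z)d|\le CN$ and $|k'(z)d|\le CN$ for
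all $z\in Z$ and $d\in D_{\zeta_0}-D_{\zeta_0}$. Choose $M$, then $t\in{]0,1]}$, then $N$, so
that
$$
\min\Big\{\frac M2,\ \frac{\eps(M\mu-C)}{2C}\Big\}\ge\Lambda+1,\qquad
\theta M\Gamma t^3\le\frac\eta4,\qquad N\ge\frac\theta t .
$$
Since $\psi$ takes its values in $x_1+E$, each $x\in X$ can be written uniquely as
$$
x=(1-\eps)\psi(z)+\eps(b+z),\qquad b\in E,\ z\in Z.
$$
Here $b$ is a smooth function of $x$, and $z$ is a continuous affine function of $x$ that maps
$K'$ into $D_0$. Define
$$
f_0(x):=k(z)+NMg(z)+M|b|^2 .
$$
For $d\in Z$ and $\nu>0$, put
$$
u(\nu,d):=x+\nu\big((1-\eps)\psi'(z)d+\eps d\big).
$$
In the direction $u(\nu,d)-x$, the derivatives of $b$ and $z$ are $0$ and $\nu d$. Hence
\begin{equation}\label{lift}
f_0\up\big(x;u(\nu,d)-x\big)\le\nu\,k'(z)d+\nu NM\,g\up(z;d).
\end{equation}

\ps\textit{Step 4: descent near $K'$.}
Let $\zeta\in{]0,\zeta_0]}$, and let $(x,x^*)\in T$ satisfy $\|x\|\le R$ and $z\in D_\zeta$.
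We define a point
\begin{equation}\label{form}
\tilde u=(1-\eps)\tilde p+\eps(\tilde b+\tilde z),\qquad
\tilde p\in P_0,\quad\tilde b\in B_E,\quad\tilde z\in D_\zeta,
\end{equation}
according to three cases.

\textit{Case 1: $|b|>1/2$.} Take $\tilde u:=x-\eps b$. Then
$f_0\up(x;\tilde u-x)=-2M|b|^2\le-\Lambda-1$.

\textit{Case 2: $|b|\le1/2$ and Proposition \ref{model}(a) holds at $z$.}
Take $\tilde u:=u(\nu,z'-z)$ with $\nu:=\eps/(2CN)$. It has the form \eqref{form} with
$\tilde p=\psi(z)$ and $|\tilde b-b|\le1/2$. By \eqref{lift},
$$
f_0\up(x;\tilde u-x)\le\nu N(C-M\mu)\le-\Lambda-1.
$$

\textit{Case 3: $|b|\le1/2$ and Proposition \ref{model}(b) holds at $z$.}
Take the point $z'$ corresponding to our $t$, and put $d:=z'-z$ and $s:=\pm N\arg\xi$.
For either sign, $\psi(z)=c(s)$, $\psi'(z)d=Nt\,c'(s)$ and $k'(z)d=Nt\,\ell'(s)$.
Take $\tilde u:=u(\nu,d)$ with $\nu:=\theta/(Nt)\le1$. It has the form \eqref{form} with
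$\tilde p=c(s)+\theta c'(s)=q(s)$ and $\tilde b=b$. By \eqref{lift},
$$
f_0\up(x;\tilde u-x)\le\theta\ell'(s)+\theta M\Gamma t^3\le\theta\ell'(s)+\eta/4 .
$$

In each case, replace $\tilde z$ in \eqref{form} by a point of $D_0$ at distance $O(\zeta)$.
This gives a point $u\in K'$. Since $f_0$ is Lipschitz on bounded sets, we can fix $\zeta>0$,
independently of $x$, so small that $f_0\up(x;u-x)\le f_0\up(x;\tilde u-x)+\eta/4$. Then
\begin{equation}\label{near}
\Phi(u)+f_0\up(x;u-x)<0 .
\end{equation}
In Cases 1 and 2 this follows from \eqref{Lambda}. In Case 3 we have
$u\in(1-\eps)q(s)+\eps K$, so $\Phi(u)\le(1-\eps)m(s,x)+\eps\Lambda$ by \eqref{mono} and
\eqref{Lambda}. By \eqref{loop}, the left side of \eqref{near} is then at most $-\eta/4$.

\ps\textit{Step 5: the rest of the space.}
Let $e(x):=\dist(x,K')^2$, a convex function. Choose $\zeta'\in{]0,R^2/36[}$ such that
$e(x)<\zeta'$ implies $z\in D_\zeta$. Let $\chi$ be a smooth function of $\|x\|^2$, equal to $1$
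on $\frac R2B_X$ and to $0$ outside $RB_X$. Let $\vartheta$ be smooth, nondecreasing, eventually
constant, and equal to the identity on $]-\infty,4R^2]$. Put
$$
f:=\chi f_0+M'\,\vartheta\circ e,\qquad\mbox{where }
M'\zeta'>\Lambda+2R\operatorname{Lip}(\chi f_0).
$$
This function is Lipschitz and constant outside a ball; subtracting the constant makes its
support bounded. In Hilbert space its gradient is Lipschitz.

Let $(x,x^*)\in T$, and recall that $e\up(x;u-x)\le e(u)-e(x)$. If $e(x)<\zeta'$, then $\chi=1$
near $x$, and \eqref{goal} follows from \eqref{near}. If $e(x)\ge\zeta'$ and $\|x\|\le R$, then
\eqref{goal} holds for every $u\in K'$, by \eqref{Lambda} and the choice of $M'$. If $\|x\|>R$,
then $e(a)\le e(x)$, and \eqref{goal} holds with $u=a$.
\end{proof}

We can now state the formula announced at the beginning. In its first case, the answer is the
same for all subdifferentials, as it is for the monotone polar.

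\begin{theorem}\label{formula}
Let $X$ be an infinite-dimensional Banach space and $T$ be maximal monotone and coercive.
Assume one of the following:\ps
{\rm(i)} $\dom T=X$ and $\del$ is any subdifferential,\ps
{\rm(ii)} $X$ is reflexive, $T^{-1}$ is not compact and $\del=\del_C$.\ps\noindent
Then
$$
\sup_{f\ \mathrm{Lipschitz}}\dist\big(0,\ran(T+\del f)\big)=\kappa(T).
$$
\end{theorem}
\begin{proof}
In case (i), $T$ is bounded on some ball, so $T^{-1}$ is not compact. In both cases the
inequality $\ge$ follows from Theorem \ref{hole}, since $\del f\subset\del_Cf$, and the
inequality $\le$ is Proposition \ref{ekeland}.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be a reflexive Banach space and $T$ be maximal monotone and coercive. The following
are equivalent:\ps
{\rm(a)} $T+\del_Cf$ has dense range for every Lipschitz function $f$,\ps
{\rm(b)} $T$ is cyclically monotone or $T^{-1}$ is compact.\ps\noindent
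If $X$ is a Hilbert space, it suffices to test {\rm(a)} on functions with bounded support and
Lipschitz gradient.
\end{theorem}
\begin{proof}
Theorem \ref{hole} shows that $\neg$(b) implies $\neg$(a), and gives the last assertion.
Conversely, assume (b) and let $x^*\in X^*$. Proposition \ref{ekeland} or Proposition
\ref{compact}, applied to $f-x^*$, shows that $x^*$ is in the closure of $\ran(T+\del_Cf)$.
\end{proof}

\begin{corollary}\label{hilbert}
Let $A$ be a maximal monotone operator on a Hilbert space. Then $I+A+\del_Cf$ has dense range
for every Lipschitz function $f$ if and only if $A$ is the subdifferential of a convex function
or $(I+A)^{-1}$ is compact.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} to $T=I+A$, which is maximal monotone and coercive. If $A$ is
cyclically monotone, so is $T$. If $T=\del\varphi$ with $\varphi$ convex and lower
semicontinuous, then $\varphi-\frac12\|\cdot\|^2$ has the monotone Clarke subdifferential $A$,
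so it is convex \cite{CJT92}.
\end{proof}

Lin and Sternfeld \cite{LS85} proved that every noncompact closed convex set admits a Lipschitz
self-map without approximate fixed points. In Hilbert space, such a map can be obtained from
any Lipschitz field that is not a gradient on the set. We write $P_K$ for the metric projection
onto $K$.

\begin{corollary}
Let $K$ be a noncompact closed bounded convex subset of a Hilbert space $X$, and let
$A:X\to X$ be Lipschitz, with nonzero circulation along some closed polygon in $K$. Then there
is a function $f$ with Lipschitz gradient such that
$$
\inf_{x\in K}\big\|x-P_K\big(x-A(x)-\nabla f(x)\big)\big\|>0 .
$$
\end{corollary}
\begin{proof}
Let $L$ be the Lipschitz constant of $A$ and $N_K$ the normal cone operator of $K$. The
operator $T:=A+LI+N_K$ is monotone and coercive, and $T^{-1}$ is not compact. Riemann sums
along the polygon show that $\kappa(T)>0$. Add $\frac L2\|\cdot\|^2$ to the function given by
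Theorem \ref{hole}, call the result $f$, and put $V:=A+\nabla f$. For $x':=P_K(x-V(x))$ we have
$x-x'-V(x)+V(x')\in(V+N_K)(x')$, so $(1+\operatorname{Lip}V)\|x-x'\|\ge\rho$.
\end{proof}

\textit{Examples}.
Let $S\ne0$ be a bounded skew operator on $\ell_2$, for instance one of rank two. Polygons
inscribed in circles show that $\kappa(I+S)=\infty$. So for every $\rho$ there is a function
$f$, with bounded support and Lipschitz gradient, such that $\|x+Sx+\nabla f(x)\|>\rho$ for all
$x$. This operator is nevertheless coercive and, being continuous, monotone absorbing.
On the unit ball $B$, the same polygons and the bound $\|Sx\|\le\|S\|$ give
$\kappa(S+N_B)=\|S\|$.

In finite dimension, the choice of the subdifferential matters. Let $T$ be the rotation of
$\R^2$ through $\pi/3$ and $f:=-\|\cdot\|$. Then $T+\del_Cf$ is onto, while for the limiting
subdifferential every element of $\ran(T+\del f)$ has norm at least $\sqrt3/2$.

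%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate zeros in high dimension}\label{queries}

In finite dimension zeros exist, by Proposition \ref{compact}, but our construction makes them
hard to find. Let $T$ be a maximal monotone operator on $\R^d$ with bounded domain. Let $N_n$ be
the normal cone operator of the Euclidean unit ball of $\R^n$, and put $T_n:=T\times N_n$ on
the Euclidean space $\R^{d+n}$. Since $N_n$ is cyclically monotone, $\kappa(T_n)=\kappa(T)$.

Let $\mathcal F_L$ be the class of functions on $\R^{d+n}$ whose gradient is bounded by $L$ and
$L$-Lipschitz. Call $x$ a \textit{$\rho$-zero} if $T_n(x)+\nabla f(x)$ contains a vector of norm
at most $\rho$. We consider algorithms that know $T_n$ and learn about $f$ through
\textit{queries}, each of which returns $f(x)$ and $\nabla f(x)$ at a chosen point $x$.

Exponential lower bounds are known when the whole vector field is unknown \cite{HPV89}; see
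\cite{Rub16} for a construction in the Euclidean norm. Here only a gradient is unknown. The
argument with random vectors below is standard, see e.g.\ \cite{CDHS20}.

\begin{theorem}\label{threshold}
Let $T$ be as above and $\rho>0$.\ps
{\rm(a)} If $\rho>\kappa(T)$, then for every $L$ the forward-backward method finds a
$\rho$-zero for each $f\in\mathcal F_L$ within a number of queries independent of $n$.\ps
{\rm(b)} If $\rho<\kappa(T)$, then there is $L$ such that, for all large $n$, every randomized
algorithm making at most $e^{n/2000}$ queries fails, for some $f\in\mathcal F_L$, to return a
$\rho$-zero with probability more than $1/2$.
\end{theorem}
\begin{proof}
(a) Write $\kappa=\kappa(T)$ and choose $t>0$ with $\rho':=\rho(1-tL)/(1+tL)>\kappa$.
Start from a fixed pair $(x_0,x_0^*)\in T$, regarded as a pair of $T_n$, and put
$$
x_{j+1}:=(I+tT_n)^{-1}\big(x_j-t\nabla f(x_j)\big),\qquad\Delta_j:=x_{j+1}-x_j .
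$$
Then $x_{j+1}^*:=-\nabla f(x_j)-\Delta_j/t\in T_n(x_{j+1})$. If $x_{j+1}$ is not a $\rho$-zero,
then $\|\Delta_j\|>\rho t/(1+tL)$ and
$$
\la x_{j+1}^*,\Delta_j\ra+f(x_{j+1})-f(x_j)\le-(1/t-L)\|\Delta_j\|^2\le-\rho'\|\Delta_j\| .
$$
If this holds for all $j<J$, then \eqref{defect}, applied to the cycle $x_J,\dots,x_0$, gives
$$
(\rho'-\kappa)\sum_{j<J}\|\Delta_j\|\le(\|x_0^*\|+L+\kappa)\,\|x_J-x_0\| .
$$
The diameter of $\dom T_n$ does not depend on $n$, so $J$ is bounded independently of $n$.

\ps
(b) We carry out the proof of Theorem \ref{hole} for $T\times N_B$ on $\R^d\times\ell_2$, with
a cycle in $\R^d\times\{0\}$. In Step 1 we place the origin in the relative interior of $P_0$,
take for $F$ the first three coordinates of $\ell_2$, and take $\Pi$ orthogonal. For $Q$ we
take the ball of radius $1/2$ in the remaining coordinates of $\ell_2$. With suitable scalings
of $E$ and $F$, we again have $B_E+D_0\subset K$.

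Let $J:=\lfloor e^{n/2000}\rfloor+1$. Choose $y_1,\dots,y_J$ independently and uniformly on the
sphere of radius $1/2$ in the coordinates $4,\dots,n$ of $\ell_2$. Choose the $y_k$, $k>J$, of
norm $1/2$, orthogonal to each other and to $\R^{d+n}$. For a fixed $y$ with $\|y\|\le1$ and
$1\le k\le J$, the usual bound for spherical caps gives
\begin{equation}\label{cap}
\mathbb P\big(|\la y,y_k\ra|>1/40\big)\le2e^{-(n-3)/800}.
\end{equation}
So the event $\mathcal E$ that $|\la y_j,y_k\ra|\le1/40$ for all $j\ne k$ has probability
tending to $1$. On $\mathcal E$, the Gram matrix of any four of the $y_k$, $k\ge1$, has
eigenvalues at least $7/40$, so \eqref{separated} holds with $\sigma=1/3$. All the other
choices in the construction can thus be made independently of $n$ and of the $y_k$, and the
restriction of $f$ to $\R^{d+n}$ belongs to $\mathcal F_L$ for a fixed $L$.

The function $f$ depends on the $y_k$ only through the term $\phi(s_1)$ of Section \ref{rays}.
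Let $U_k$ be the part of the tube $U$ where $-\pi\le\tau-2\pi k<\pi$. The set $U_k$, and the
values and gradients of $\phi(s_1)$ on it, are determined by $y_k$ and $y_{k+1}$; outside $U$
we have $\phi(s_1)=1$. For a point of $U_k$, the coordinate $y$ is within $2\delta$ of
$[y_k,y_{k+1}]$. On $\mathcal E$, and for $k\ge1$, this implies
\begin{equation}\label{hit}
\|y\|\le1,\qquad\max\{\la y,y_k\ra,\la y,y_{k+1}\ra\}\ge\tfrac18-\tfrac1{80}-\delta>\tfrac1{40}.
\end{equation}

Count the output of the algorithm as its $J$-th query. Consider the modified run in which the
$j$-th query is answered as if $\phi(s_1)$ were equal to $1$ outside $U_0\cup\dots\cup U_{j-1}$
(with any fixed convention if these sets overlap). In this run, the $j$-th query is independent
of $y_j,\dots,y_J$. By \eqref{cap} and \eqref{hit}, outside an event of probability at most
$4J^2e^{-(n-3)/800}=o(1)$, the event $\mathcal E$ holds and, for each $j\le J$, the $j$-th query
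avoids all the $U_k$ with $k\ge j$.

In that case the modified run coincides with the true run. Moreover the output $x$ avoids the
$U_k$ with $k\ge J$, so the gradient of $f$ at $x$, computed in $\R^d\times\ell_2$, belongs to
$\R^{d+n}$. By Theorem \ref{hole}, $x$ is not a $\rho$-zero. Averaging over the sequences
$(y_k)$ in $\mathcal E$ gives a function $f$ as required.
\end{proof}

\end{document}
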